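\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf Exact Excitation Conditions for an Adaptive Observer of the
Unstable Heat Equation with Unknown Control Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng and Du proposed an adaptive observer for an unstable heat equation whose
control coefficient has known sign and unknown size. We determine the inputs
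for which this observer works. The state error tends to zero for every locally
square integrable input, however fast it grows. The coefficient is identified
from all initial states if and only if the input does not belong to
$H^{-1/4}(0,\infty)$. Uniform exponential convergence is equivalent to a lower
bound on the $H^{-1/4}$ norm over a moving window, with no upper bound. We also
find the exact decay exponent when the excitation vanishes but still identifies
the coefficient. Among self-adjoint coercive systems with one collocated input
and output, convergence for all inputs holds exactly when the phase of the
transfer function stays away from $\pm\pi/2$. No finite-dimensional system of
this class has that property. Finally, for references whose derivatives have a
common bound, the tracking controller of Feng and Du identifies the coefficient
from all initial states if and only if the reference is not square integrable.
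\end{abstract}

\section{Introduction}

An unknown control coefficient acts on a plant only through the input. An
adaptive observer for such a plant therefore usually comes with two assumptions
on the input: an upper bound, to estimate the state, and an excitation
condition, to estimate the coefficient. We ask which of these assumptions are
needed for the heat equation
\begin{equation}\label{plant}
\left\{\begin{array}{l}
w_t(x,t)=w_{xx}(x,t),\quad x\in(0,1),\ t>0,\\[1mm]
w_x(0,t)=-qw(0,t),\quad w_x(1,t)=bu(t).
\end{array}\right.
\end{equation}
Here $q>0$, the temperatures $w(0,t)$ and $w(1,t)$ are measured, and only the
sign of $b\neq0$ is known. Feng and Du \cite{FD} write $u=\zeta u_0$ and
introduce, with a gain $c_1>0$, the observer
\begin{equation}\label{obs}
\left\{\begin{array}{l}
\hat w_t=\hat w_{xx},\quad \hat w_x(0,t)=-qw(0,t),\\[1mm]
\hat w_x(1,t)=u_0(t)+c_1[w(1,t)-\hat w(1,t)],\\[1mm]
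\dot\zeta(t)=-\sgn(b)[w(1,t)-\hat w(1,t)]u_0(t).
\end{array}\right.
\end{equation}
Their theorem assumes $u_0\in L^\infty(0,\infty)+L^2(0,\infty)$. It states that
$w-\hat w\to0$ and $\zeta$ converges, and that the limit is $1/b$ if in addition
\begin{equation}\label{FDPE}
\lim_{t\to\infty}\int_t^{t+\tau}u_0(s)\,ds\neq0\quad\text{for some }\tau>0.
\end{equation}

The error of \eqref{obs} obeys an infinite-dimensional version of the strictly
positive real error model of adaptive control. In finite dimensions, Morgan and
Narendra \cite{MN} characterized its uniform asymptotic stability for bounded
regressors. For asymptotic stability without uniformity, Barabanov and Ortega
\cite{BO} gave a sufficient condition that is close to necessary, and noted that
they knew of no necessary and sufficient one. For gradient estimators of several
parameters, the upper bound in persistent excitation cannot be dropped
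\cite{BOA,CMP}. Sufficient conditions for distributed systems, under
boundedness assumptions on the plant, are given in \cite{BSDR,DR}, and
fractional-order error models with bounded regressors are studied in \cite{GD}.
A different, event-triggered identifier finds the control coefficient of a
reaction-diffusion equation in finite time \cite{KKC}.

We show that \eqref{obs} needs no upper bound on $u_0\in L^2_{\rm loc}$, and we
replace \eqref{FDPE} by necessary and sufficient conditions, both for
asymptotic and for uniform exponential stability. These conditions come from one
estimate: over any interval of length at least one, the guaranteed relative
decrease of the error energy is comparable to
$\min\{1,|b|\|u_0\|_{H^{-1/4}}^2\}$. Unlike \cite{BO,MN}, we treat a single
unknown parameter. Even for one parameter, the corresponding estimate is false
in finite dimensions, where a short pulse can move energy from the parameter
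error to the state error and back almost without loss. Energy that passes through
the end of a rod always loses a fixed fraction. We determine exactly which
self-adjoint coercive systems with one collocated input and output behave like
the rod.

Section \ref{S2} contains the results on the observer, Section \ref{S3} the
phase condition behind them, and Section \ref{S4} an application to output
tracking. The three theorems are proved in Sections \ref{S5}, \ref{S6} and
\ref{S7}. Examples and conclusions follow in Sections \ref{S8} and \ref{S9}.
Two auxiliary lemmas are left to the Appendix.

Functions are real unless stated otherwise. We write
$L^2_{\rm loc}=L^2_{\rm loc}[0,\infty)$, and $L^2_c$ for the compactly supported
functions in $L^2(\R)$. The function $f_{s,t}$ equals $f$ on $(s,t)$ and zero
elsewhere. With $\F f(\omega)=\int f(t)e^{-i\omega t}dt$, put
\[
\|f\|_{(s,t)}^2=\|f_{s,t}\|^2_{H^{-1/4}(\R)}
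=\frac1{2\pi}\int_\R(1+\omega^2)^{-1/4}|\F f_{s,t}(\omega)|^2d\omega .
\]
For $f\in L^2_{\rm loc}$, the notation $f\in H^{-1/4}(0,\infty)$ means
$\sup_{T>0}\|f\|_{(0,T)}<\infty$. Solutions of heat equations are weak
solutions, continuous in $L^2(0,1)$ and locally square integrable in $H^1(0,1)$.

\section{Observer convergence}\label{S2}

Set $\eta=w-\hat w$, $\theta=\sgn(b)\sqrt{|b|}\,(\zeta-1/b)$ and
$\phi=\sqrt{|b|}\,u_0$. Then $\theta\phi=bu-u_0$, and the error
$X=(\eta,\theta)\in L^2(0,1)\times\R$ satisfies
\begin{equation}\label{err}
\left\{\begin{array}{l}
\eta_t=\eta_{xx},\quad \eta_x(0,t)=0,\quad
\eta_x(1,t)=\theta(t)\phi(t)-c_1\eta(1,t),\\[1mm]
\dot\theta(t)=-\phi(t)\eta(1,t).
\end{array}\right.
\end{equation}
Let $\|X\|^2=\|\eta\|^2+\theta^2$, and let $\Phi(t,s)$ be the linear map
$X(s)\mapsto X(t)$. The transfer function from $\theta\phi$ to $\eta(1,\cdot)$ is
\begin{equation}\label{Gheat}
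G(s)=\frac1{c_1+\sqrt s\tanh\sqrt s}.
\end{equation}

\begin{theorem}\label{T1}
Let $q>0$, $b\neq0$, $c_1>0$ and $u_0\in L^2_{\rm loc}$. For every initial state
in $L^2(0,1)^2\times\R$, system \eqref{plant}--\eqref{obs} with $u=\zeta u_0$
has a unique global solution. There are $M_1,M_2>0$, depending only on $c_1$,
such that for $s\geq0$ and $t\geq s+1$,
\begin{equation}\label{main}
M_1\min\{1,|b|\|u_0\|_{(s,t)}^2\}\leq1-\|\Phi(t,s)\|^2
\leq M_2\min\{1,|b|\|u_0\|_{(s,t)}^2\}.
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[(i)] $\|w(\cdot,t)-\hat w(\cdot,t)\|_{L^2(0,1)}\to0$, the limit
$\zeta_0=\lim_{t\to\infty}\zeta(t)$ exists, and
$\|bu-u_0\|^2_{(0,T)}\leq M_2\|X(0)\|^2$ for all $T>0$.
\item[(ii)] If $u_0\notin H^{-1/4}(0,\infty)$, then $\|\Phi(t,0)\|\to0$, so
$\zeta_0=1/b$ for all initial states. If $u_0\in H^{-1/4}(0,\infty)$, the
initial errors $X(0)$ for which $\zeta_0=1/b$ form a closed hyperplane.
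\item[(iii)] There are $M,\sigma>0$ with $\|\Phi(t,s)\|\leq Me^{-\sigma(t-s)}$
for all $t\geq s\geq0$ if and only if
$\inf_{t\geq0}\|u_0\|_{(t,t+\tau)}>0$ for some $\tau\geq1$.
\item[(iv)] If $u_0\notin H^{-1/4}(0,\infty)$ and $\|u_0\|_{(t,t+1)}\to0$, then,
as $t\to\infty$,
\[
\log\|\Phi(t,0)\|\sim-\frac{|b|}{2\pi}\int_\R\re G(i\omega)
\Big|\int_0^tu_0(s)e^{-i\omega s}ds\Big|^2d\omega .
\]
\end{itemize}
\end{theorem}

\begin{remark}
By (i), the delivered flux $bu$ differs from the commanded flux $u_0$ by an
error whose bound does not depend on $u_0$. The state estimate thus converges in
every feedback loop that generates a locally square integrable $u_0$, whether
or not the loop is stable.
\end{remark}

\begin{remark}
The classical condition $\inf_t\int_t^{t+\tau}u_0^2>0$ is neither necessary nor
sufficient for identification. The input $(1+t)^{-1/2}\sin t$ identifies $b$
from all initial states, while $\sin(t^4)$ does not (Example \ref{E1}). The
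second input also shows that the classical condition does not imply
\eqref{FDPE}, contrary to \cite[Remark 2.2]{FD}.
\end{remark}

\section{The phase condition}\label{S3}

Let $V\subset\HH\subset V'$ be a Gelfand triple of real separable Hilbert
spaces, and let $\|\cdot\|$ be the norm of $\HH$. Let $A:V\to V'$ be bounded,
symmetric and coercive. We use the norm
$\|\eta\|_V^2=\langle A\eta,\eta\rangle$ and fix $\lambda>0$ with
$\|\eta\|_V^2\geq\lambda\|\eta\|^2$. For $0\neq B\in V'$ and a regressor
$\phi\in L^2_{\rm loc}$, consider
\begin{equation}\label{abs}
\dot\eta+A\eta=B\theta\phi,\qquad \dot\theta=-\phi y,\qquad
y=\langle B,\eta\rangle .
\end{equation}
We keep the notation $X$ and $\Phi(t,s)$. System \eqref{err} is the case
$\HH=L^2(0,1)$, $V=H^1(0,1)$, $\|\eta\|_V^2=\int_0^1\eta_x^2+c_1\eta(1)^2$ and
$\langle B,\eta\rangle=\eta(1)$. Define
\[
G(s)=\langle B,(s+A)^{-1}B\rangle,\qquad
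\|f\|_G^2=\frac1{2\pi}\int_\R\re G(i\omega)|\F f(\omega)|^2d\omega
\quad(f\in L^2_c).
\]
We always have $\re G(i\omega)>0$. The \emph{phase condition} is
\begin{equation}\label{phase}
\alpha:=\sup_{\omega\in\R}|\arg G(i\omega)|<\frac\pi2 .
\end{equation}

\begin{theorem}\label{T2}
For system \eqref{abs}, the following statements are equivalent.
\begin{itemize}
\item[(a)] The phase condition \eqref{phase} holds.
\item[(b)] $\|\eta(t)\|\to0$ for every $\phi\in L^2_{\rm loc}$ and every solution.
\item[(c)] $\theta(t)$ converges for every $\phi\in L^2_{\rm loc}$ and every solution.
\item[(d)] All solutions tend to zero whenever $\phi\in L^2_{\rm loc}$ satisfies
$\inf_{t\geq0}\|\phi_{t,t+\tau}\|_G>0$ for some $\tau\geq1$.
\end{itemize}
If they hold, then, with constants depending only on $\alpha$ and $\lambda$,
\begin{equation}\label{two}
1-\|\Phi(t,s)\|^2\asymp\min\{1,\|\phi_{s,t}\|_G^2\},\qquad t\geq s+1.
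\end{equation}
In that case $\lim_{t\to\infty}\|\Phi(t,s)\|=0$ for every $s\geq0$ if and only
if $\sup_T\|\phi_{0,T}\|_G=\infty$.
\end{theorem}

\begin{remark}
If $B\in\HH$, then $i\omega G(i\omega)\to\|B\|^2$ as $\omega\to\infty$, so
\eqref{phase} fails. Hence (b), (c) and (d) fail for every finite-dimensional
system \eqref{abs}, including the Galerkin approximations of \eqref{err}. They
hold for boundary heating in any space dimension (Example \ref{E3}).
\end{remark}

\section{Identification during output tracking}\label{S4}

As in \cite{FD}, let the reference $r\in C^\infty[0,\infty)$ for $w(0,t)$ satisfy
\begin{equation}\label{ref}
M_r:=\sup_{t\geq0,\ j\geq0}|r^{(j)}(t)|<\infty,
\end{equation}
and put
\begin{equation}\label{servo}
v(x,t)=\sum_{j=0}^\infty r^{(j)}(t)\Big[\frac{x^{2j}}{(2j)!}
-\frac{qx^{2j+1}}{(2j+1)!}\Big],\qquad d(t)=v_x(1,t),\qquad z=w-v.
\end{equation}
Then $v$ is bounded, $v_t=v_{xx}$, $v(0,t)=r(t)$ and $v_x(0,t)=-qr(t)$. With
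$(\Pi f)(x)=f(x)+q\int_0^xe^{q(x-s)}f(s)ds$, the tracking controller of
\cite{FD} is
\begin{equation}\label{ctrl}
\left\{\begin{array}{l}
u=\zeta u_0,\quad u_0(t)=d(t)-(q+c_0)(\Pi\hat z)(1,t),\\[1mm]
\hat z_t=\hat z_{xx},\quad\hat z_x(0,t)=-qz(0,t),\\[1mm]
\hat z_x(1,t)=u_0(t)-d(t)+c_1[z(1,t)-\hat z(1,t)],\\[1mm]
\dot\zeta(t)=-\sgn(b)[z(1,t)-\hat z(1,t)]u_0(t).
\end{array}\right.
\end{equation}
In \cite{FD}, $\zeta\to1/b$ is obtained when $d$ satisfies \eqref{FDPE}. The
exact condition can be read from $r$ alone.

\begin{theorem}\label{T3}
Let $q,c_0,c_1>0$ and $b\neq0$, and let $r$ satisfy \eqref{ref}. For every
initial state in $L^2(0,1)^2\times\R$, the closed-loop system \eqref{plant},
\eqref{ctrl} has a unique global solution. Moreover, $\zeta(t)\to1/b$ for all
initial states if and only if $r\notin L^2(0,\infty)$.
\end{theorem}

\section{Proof of Theorem \ref{T1}}\label{S5}

The lemmas of this section concern the general system \eqref{abs}. Let
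$S(t)=e^{-tA}$. By the spectral theorem, there is a nonzero positive measure
$\nu$ on $[\lambda,\infty)$, with $\int\mu^{-1}d\nu<\infty$, such that
$G(s)=\int(s+\mu)^{-1}d\nu(\mu)$. Hence
\begin{equation}\label{spec}
\re G(i\omega)=\int\frac{\mu\,d\nu}{\mu^2+\omega^2},\qquad
|\im G(i\omega)|=\int\frac{|\omega|\,d\nu}{\mu^2+\omega^2}
=|\omega|\,\|(i\omega+A)^{-1}B\|^2 .
\end{equation}
The kernel $k(t)=\int e^{-\mu t}d\nu$, $t>0$, is positive and has integral
$G(0)$. We set $k=0$ for $t\leq0$.

For $f\in L^2(s,t)$ and $\eta(s)\in\HH$, the equation $\dot\eta+A\eta=Bf$ has a
unique solution in $C([s,t];\HH)\cap L^2(s,t;V)$, and
\begin{equation}\label{en0}
\tfrac12\tfrac d{dt}\|\eta\|^2+\|\eta\|_V^2=fy;
\end{equation}
see \cite{LM}. For $f\in L^2_c$, let $p_f$ be the solution on $\R$ that vanishes
near $-\infty$. Then $\langle B,p_f\rangle=k*f$. If $f=0$ after time $T$,
Plancherel's theorem and \eqref{en0} give
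\begin{equation}\label{norm}
\|f\|_G^2=\int_\R f\,(k*f)=\int_\R\|p_f\|_V^2
=\frac12\|p_f(T)\|^2+\int_{-\infty}^T\|p_f\|_V^2 .
\end{equation}
The norm $\|\cdot\|_G$ is invariant under translation and reflection, and
$\|f\|_G^2\leq G(0)\|f\|_{L^2}^2$.

\begin{lemma}\label{L1}
For $\phi\in L^2_{\rm loc}$ and any initial time and state, \eqref{abs} has a
unique global solution, and
\begin{equation}\label{en}
\|X(t)\|^2+2\int_s^t\|\eta\|_V^2=\|X(s)\|^2 .
\end{equation}
Let $X'=(\eta',\theta')$ be a solution with another regressor $\phi'$. If
$X'(0)=X(0)$, then, with $C$ independent of $T$, $\phi$ and $\phi'$,
\begin{equation}\label{lip}
\sup_{[0,T]}\|X-X'\|+\|\eta-\eta'\|_{L^2(0,T;V)}
\leq C\|X(0)\|\,\|\phi-\phi'\|_{L^2(0,T)} .
\end{equation}
If $\phi'(t)=\phi(T-t)$ on $[0,T]$, then, for any initial states,
\begin{equation}\label{rec}
\langle\eta(t),\eta'(T-t)\rangle-\theta(t)\theta'(T-t)
\quad\text{is constant on }[0,T].
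\end{equation}
\end{lemma}

\begin{proof}
Given $\theta\in C[s,t]$, solve the first equation of \eqref{abs} and integrate
the second. The resulting map is a contraction of $C[s,t]$ when
$G(0)\|\phi\|^2_{L^2(s,t)}<1$. This gives existence and uniqueness, and
\eqref{en} follows from \eqref{en0}. Next,
\[
\tfrac12\tfrac d{dt}\|X-X'\|^2+\|\eta-\eta'\|_V^2
=(\phi-\phi')\big[\theta'(y-y')-y'(\theta-\theta')\big].
\]
By \eqref{en}, $\sup|\theta'|+\|y'\|_{L^2}\leq C\|X(0)\|$, so integration gives
\eqref{lip}. Finally, the derivative of \eqref{rec} is zero because $A$ is
symmetric.
\end{proof}

In Lemmas \ref{L2}--\ref{L6} we assume \eqref{phase} and put
$\gamma=1/\cos\alpha$ and $\kappa=\sin\alpha<1$. Constants in these lemmas
depend only on $\alpha$ and $\lambda$. The first inequality below is the easy
direction of the Helson--Szeg\H{o} theorem \cite{HS}. The second uses Willems'
expression of the stored energy of a relaxation system through time reversal
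\cite{W}.

\begin{lemma}\label{L2}
Let $f\in L^2_c$, $T\in\R$, $f_-=f_{-\infty,T}$ and $f_+=f_{T,\infty}$. Then
\[
\|f_\pm\|_G\leq\gamma\|f\|_G,\qquad \|p_f(T)\|^2\leq2\kappa\|f_-\|_G^2 .
\]
\end{lemma}

\begin{proof}
For complex functions let
$Q(f,g)=\int(k*f)\bar g=\frac1{2\pi}\int G(i\omega)\F f\,\overline{\F g}\,d\omega$.
Since $|G|\leq\gamma\re G$ on the imaginary axis,
$|Q(f,g)|\leq\gamma\|f\|_G\|g\|_G$. Causality gives $Q(f_+,f_-)=0$. Thus
$\|f_-\|_G^2=Q(f,f_-)$ and $\|f_+\|_G^2=Q(f_+,f)$, which proves the first
inequality.

For the second we may assume $T=0$ and $f=f_-$. Put $g(t)=f(-t)$. Then
$Q(g,f)=0$ and
\[
Q(f,g)=\int_0^\infty f(-t)\langle B,S(t)p_f(0)\rangle dt=\|p_f(0)\|^2 .
\]
For $h=e^{i\beta}f+g$ with $\beta\in\R$, we get
$Q(h,h)=2\|f\|_G^2+e^{i\beta}\|p_f(0)\|^2$. By \eqref{phase}, this circle lies
in the sector $|\arg s|\leq\alpha$. Its radius is therefore at most
$2\|f\|_G^2\sin\alpha$.
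\end{proof}

\begin{lemma}\label{L3}
Let $\dot\eta+A\eta=Bf$ on $[s,t]$, with $f\in L^2(s,t)$. Then
\begin{equation}\label{work}
\Big|\int_s^tfy-\|f_{s,t}\|_G^2\Big|
\leq\sqrt{2\kappa}\,\|\eta(s)\|\,\|f_{s,t}\|_G .
\end{equation}
There is a constant $C_0$ such that, if $t\geq s+1$,
\begin{equation}\label{key}
\sup_{[s,t]}\|\eta\|^2+\|f_{s,t}\|_G^2\leq C_0\int_s^t\|\eta\|_V^2 .
\end{equation}
\end{lemma}

\begin{proof}
On $[s,t]$ we have $\eta=S(\cdot-s)\eta(s)+p_{f_{s,t}}$. The difference in
\eqref{work} is thus $\langle\eta(s),p_g(0)\rangle$, where
$g(\tau)=f_{s,t}(s-\tau)$. Lemma \ref{L2} gives \eqref{work}.

Let $D=\int_s^t\|\eta\|_V^2$ and $\tau\in[s,t]$. By \eqref{work} on $[s,\tau]$,
we have $\int_s^\tau fy\geq-\frac\kappa2\|\eta(s)\|^2$. Hence \eqref{en0} yields
\[
(1-\kappa)\|\eta(s)\|^2\leq\|\eta(\tau)\|^2+2D .
\]
Since $t-s\geq1$, some $\tau$ satisfies $\|\eta(\tau)\|^2\leq D/\lambda$. So
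$\|\eta(s)\|^2\leq CD$. Now take any $\tau\in[s,t]$ and put $h=f_{s,\tau}$. By
\eqref{norm}, Lemma \ref{L2} and
$\int_0^\infty\|S(\cdot)\eta(s)\|_V^2=\frac12\|\eta(s)\|^2$,
\[
(1-\kappa)\|h\|_G^2\leq\int_s^\tau\|p_h\|_V^2\leq2D+\|\eta(s)\|^2 .
\]
Since $\|\eta(\tau)\|\leq\|\eta(s)\|+\sqrt2\|h\|_G$, we obtain \eqref{key}.
\end{proof}

Lemma \ref{L3} bounds $\theta\phi$ by the dissipation. To bound $\phi$ we must
divide by $\theta$, without any bound on $\dot\theta$. For $m\in L^\infty(\R)$, let
\[
\|m\|_\M=\sup\{\|mg\|_G:\ g\in L^2_c,\ \|g\|_G\leq1\}.
\]
This quantity is submultiplicative. It is also lower semicontinuous under
bounded almost everywhere convergence, since $m_ng\to mg$ in $L^2$ in that case.
For a scalar or $\HH$-valued square integrable function $\xi$ on $\R$, let
\[
[\xi]^2=\frac1{2\pi}\int_\R|\omega|\,\|\F\xi\|^2d\omega
=\frac1{2\pi}\iint\frac{\|\xi(t)-\xi(s)\|^2}{(t-s)^2}\,ds\,dt,\qquad
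\|\xi\|_*=\|\xi\|_{L^\infty}+[\xi].
\]
The double integral shows that
$\|\langle\xi_1,\xi_2\rangle\|_*\leq\|\xi_1\|_*\|\xi_2\|_*$, and likewise for
products with scalar functions. From \eqref{spec} and \eqref{phase} we get
$[p_f]^2\leq\tan\alpha\,\|f\|_G^2$. Together with Lemma \ref{L2}, this gives
\begin{equation}\label{half}
\|p_f\|_*\leq C\|f\|_G .
\end{equation}
For Sobolev norms the next lemma is classical \cite{RS}. We prove it for
$\|\cdot\|_G$ by the swapping identity of adaptive control \cite{Mo}.

\begin{lemma}\label{L4}
If $m\in L^2(\R)$, then $\|m\|_\M\leq C\|m\|_*$ whenever the right side is
finite. If $m(t)=\int_{-\infty}^t\rho$ with $\rho\in L^1(\R)$, then
$\|m\|_\M\leq\gamma\|\rho\|_{L^1}$.
\end{lemma}

\begin{proof}
The second claim follows from $mg=\int\rho(s)g_{s,\infty}\,ds$ and Lemma
\ref{L2}. For the first, mollification does not increase $\|m\|_*$, so we may
assume that $m$ is smooth with $\dot m\in L^2\cap L^\infty$. Let $\|g\|_G=1$.
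The function $\xi=p_{mg}-mp_g$ satisfies $\dot\xi+A\xi=-\dot mp_g$ and tends to
zero at $\pm\infty$. By Plancherel's theorem and \eqref{half},
\[
\int_\R\|\xi\|_V^2=-\int_\R\dot m\langle p_g,\xi\rangle
\leq[m]\,[\langle p_g,\xi\rangle]\leq C\|m\|_*\big(\|mg\|_G+\|m\|_*\big).
\]
By \eqref{norm}, $\|mg\|_G^2\leq2\|m\|_{L^\infty}^2+2\int\|\xi\|_V^2$. Since
$\|mg\|_G$ is finite, these two inequalities give $\|mg\|_G\leq C\|m\|_*$.
\end{proof}

\begin{lemma}\label{L5}
There is $C_1\geq1$ such that the following holds with $\varepsilon_0=1/(2C_1)$.
Let $X$ solve \eqref{abs} on $[s,t]$ with $\theta(s)=1$, and put
$R=\|\eta(s)\|^2+\|(\theta\phi)_{s,t}\|_G^2$.
\begin{itemize}
\item[(a)] If $R\leq\varepsilon_0$, then
$\|(\theta-1)g\|_G\leq C_1R\|g\|_G\leq\frac12\|g\|_G$ for all $g\in L^2_c$
supported in $[s,t]$.
\item[(b)] If $\|\eta(s)\|^2+4\gamma^2\|\phi_{s,t}\|_G^2<\varepsilon_0$, then
$R\leq\|\eta(s)\|^2+4\|\phi_{s,t}\|_G^2<\varepsilon_0$.
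\end{itemize}
\end{lemma}

\begin{proof}
Put $h=(\theta\phi)_{s,t}$ and $\xi(\tau)=S(|\tau-s|)\eta(s)+p_h(\tau)$ for
$\tau\in\R$. Then $\xi=\eta$ on $[s,t]$. The spectral theorem gives
$[S(|\cdot|)\eta(s)]^2=\frac2\pi\|\eta(s)\|^2$, so $\|\xi\|_*^2\leq CR$ by
\eqref{half}. Also $\int_s^t\|\eta\|_V^2\leq2R$. By \eqref{en}, $\theta^2=1+m$
on $[s,t]$, where
\[
m(\tau)=\|\eta(s)\|^2-\|\xi(\tau)\|^2
-2\int_{(-\infty,\tau)\cap(s,t)}\|\eta\|_V^2 .
\]
We apply Lemma \ref{L4} to the last two terms and obtain
$\max\{\|m\|_{L^\infty},\|m\|_\M\}\leq C_1R$. If $C_1R\leq\frac12$, continuity
forces $\theta=\sqrt{1+m}$ on $[s,t]$. The Taylor coefficients of $\sqrt{1+m}-1$
have modulus at most $\frac12$. Hence
$\|\sqrt{1+m}-1\|_\M\leq\frac12\sum_{j\geq1}(C_1R)^j\leq C_1R$, which is (a).

For (b), let $R(\tau)$ be the same quantity for $[s,\tau]$. It is continuous, and
$R(s)<\varepsilon_0$. Whenever $R(\tau)\leq\varepsilon_0$, part (a) and Lemma
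\ref{L2} give
$R(\tau)\leq\|\eta(s)\|^2+4\|\phi_{s,\tau}\|_G^2<\varepsilon_0$. So $R(\tau)$
never reaches $\varepsilon_0$, and we may take $\tau=t$.
\end{proof}

\begin{lemma}\label{L6}
Let $\phi\in L^2_{\rm loc}$.
\begin{itemize}
\item[(a)] For every solution, $\|\eta(t)\|\to0$, $\theta(t)$ converges, and
$\sup_T\|(\theta\phi)_{0,T}\|_G\leq C\|X(0)\|$.
\item[(b)] Estimate \eqref{two} holds.
\item[(c)] $\sup_T\|\phi_{0,T}\|_G$ and $\sum_{n\geq0}\|\phi_{n,n+1}\|_G^2$ are
both finite or both infinite. If they are infinite, $\|\Phi(t,s)\|\to0$ for every
$s$. If they are finite and $s$ is large, the solution with $X(s)=(0,1)$ has
$\lim\theta\neq0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{en}, $\int_0^\infty\|\eta\|_V^2\leq\frac12\|X(0)\|^2$. So
\eqref{key} on $[t,t+1]$ gives $\|\eta(t)\|\to0$. As $\|X(t)\|$ is monotone,
$|\theta|$ converges, and then $\theta$ converges by continuity. The last claim
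follows from \eqref{key} for $T\geq1$, and then from Lemma \ref{L2} for $T<1$.

(b) Let $\|X(s)\|=1$ and $D=\int_s^t\|\eta\|_V^2$, so that $1-\|X(t)\|^2=2D$.
Suppose $C_0D\leq\varepsilon_0/2$. By \eqref{key}, $\theta(s)^2\geq\frac12$, and
the solution $X/\theta(s)$ has $R\leq2C_0D\leq\varepsilon_0$. Lemma \ref{L5}(a)
gives $\frac14\|\phi_{s,t}\|_G^2\leq R\leq2C_0D$. Thus in all cases
\[
8C_0D\geq\min\{4\varepsilon_0,\|\phi_{s,t}\|_G^2\},
\]
which is the lower bound. The upper bound is trivial unless
$4\gamma^2\|\phi_{s,t}\|_G^2<\varepsilon_0$. In that case take $X(s)=(0,1)$. By
\eqref{norm} and Lemma \ref{L5}(b),
\begin{equation}\label{up}
1-\|X(t)\|^2=2D\leq2R\leq8\|\phi_{s,t}\|_G^2 .
\end{equation}

(c) Let $\dot p+Ap=B\phi$ and $p(0)=0$. By \eqref{norm} and \eqref{key},
\begin{equation}\label{resp}
\int_0^T\|p\|_V^2\leq\|\phi_{0,T}\|_G^2,\qquad
\sup_{[s,t]}\|p\|^2+\|\phi_{s,t}\|_G^2\leq C_0\int_s^t\|p\|_V^2\quad(t\geq s+1).
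\end{equation}
So the supremum in (c) is finite exactly when $p\in L^2(0,\infty;V)$, and then
the series converges. Conversely, $\|S(t)\|_{\mathcal L(V)}\leq e^{-\lambda t}$
and \eqref{norm} give
\[
\|p\|_{L^2(j,j+1;V)}\leq\sum_{n=0}^je^{-\lambda(j-n-1)}\|\phi_{n,n+1}\|_G .
\]
By Young's inequality, convergence of the series implies $p\in L^2(0,\infty;V)$.

If the series diverges, so does $\sum\min\{1,\|\phi_{n,n+1}\|_G^2\}$. Multiplying
the bounds from (b) over unit intervals gives $\|\Phi(t,s)\|\to0$. If it
converges, \eqref{resp} shows that $\sup_{t\geq s+1}\|\phi_{s,t}\|_G\to0$ as
$s\to\infty$. For large $s$, \eqref{up} then gives $\|X(t)\|^2\geq\frac12$ for
all $t\geq s$, and $\lim\theta\neq0$ by (a).
\end{proof}

\noindent{\it Proof of Theorem \ref{T1}.}
Lemma \ref{L1} determines $\eta$ and $\zeta$. Then
$u=\zeta u_0\in L^2_{\rm loc}$ determines $w$, and $\hat w=w-\eta$. The function
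\eqref{Gheat} is continuous on the imaginary axis, has positive real part there,
and satisfies
\begin{equation}\label{asy}
G(i\omega)=e^{-i\pi/4}\omega^{-1/2}+O(\omega^{-1}),\qquad\omega\to+\infty .
\end{equation}
Hence \eqref{phase} holds and $\re G(i\omega)\asymp(1+\omega^2)^{-1/4}$. In
particular, $\|\phi_{s,t}\|_G^2\asymp|b|\|u_0\|^2_{(s,t)}$, with constants
depending only on $c_1$. Lemma \ref{L6} now gives \eqref{main}, (i) and the first
half of (ii).

The map $\ell:X(0)\mapsto\lim\theta(t)$ is a bounded linear functional. Let
$u_0\in H^{-1/4}(0,\infty)$. For large $s$, the functional
$X(s)\mapsto\lim\theta(t)$ is nonzero by Lemma \ref{L6}(c). The range of
$\Phi(s,0)$ is dense by Lemma \ref{A1}. So $\ell\neq0$, which completes (ii).

Since the $\Phi(t,s)$ are contractions, the exponential bound in (iii) holds if
and only if $\sup_t\|\Phi(t+\tau,t)\|<1$ for some $\tau\geq1$. So (iii) follows
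from \eqref{main}.

To prove (iv), take $p$ as in \eqref{resp} and put
$N(t)=\|\phi_{0,t}\|_G^2=\int_0^t\phi\langle B,p\rangle$. This function is
continuous and unbounded, and we must show $\log\|\Phi(t,0)\|\sim-N(t)$. Extend
$\phi$ by zero to negative times. Then
\[
\|p(t)\|\leq\sqrt2\sum_{j\geq0}e^{-\lambda j}\|\phi_{t-j-1,t-j}\|_G\to0 ,
\]
and \eqref{work} gives
\[
\big|N(t)-N(s)-\|\phi_{s,t}\|_G^2\big|\leq\sqrt2\,\|p(s)\|\,\|\phi_{s,t}\|_G .
\]
Fix a small $\delta>0$, and let $t_n$ be the first time at which $N=n\delta$.
It follows that $\|\phi_{t_n,t_{n+1}}\|_G^2\to\delta$, and that
$N=n\delta+O(1)$ on $[t_n,t_{n+1}]$. For every integer $L$ we have
$\|\phi_{t,t+L}\|_G\to0$, so Lemma \ref{L2} shows that $t_{n+1}-t_n\to\infty$.

Consider the open cone $\mathcal K=\{(\eta,\theta):\|\eta\|<\delta^2|\theta|\}$.
Let $n$ be large and $X(t_n)\in\mathcal K$, normalized by $\theta(t_n)=1$. Lemma
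\ref{L5} on $[t_n,t_{n+1}]$ gives $R\leq5\delta$, and then
$\|(\theta\phi)_{t_n,t_{n+1}}\|_G^2=\delta+O(\delta^2)$. Since
$\frac d{dt}\theta^2=-2\theta\phi y$, estimate \eqref{work} yields
\[
\theta(t_{n+1})^2=1-2\delta+O(\delta^2).
\]
Choose an integer $L$ with $2e^{-\lambda L}<\delta^2/4$. By variation of
constants on $[t_{n+1}-L,t_{n+1}]$ and Lemma \ref{L5}(a), for large $n$,
\[
\|\eta(t_{n+1})\|\leq2e^{-\lambda L}+3\|\phi_{t_{n+1}-L,t_{n+1}}\|_G<\delta^2/2 .
\]
Thus there is $n_0$, independent of the solution, such that for $n\geq n_0$,
\[
X(t_n)\in\mathcal K\quad\Longrightarrow\quad X(t_{n+1})\in\mathcal K
\quad\text{and}\quad
\Big|\log\frac{\|X(t_{n+1})\|}{\|X(t_n)\|}+\delta\Big|\leq C\delta^2,
\]
where $C$ does not depend on $\delta$. Since $\mathcal K$ contains a ball, this
bounds $\|\Phi(t_n,t_{n_0})\|$, and hence $\|\Phi(t_n,0)\|$, from above. Since
$\mathcal K$ meets the range of $\Phi(t_{n_0},0)$ by Lemma \ref{A1}, it also
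bounds $\|\Phi(t_n,0)\|$ from below. We obtain
$|\log\|\Phi(t_n,0)\|+n\delta|\leq Cn\delta^2+C_\delta$. As $\|\Phi(t,0)\|$ is
nonincreasing, all limit points of $-\log\|\Phi(t,0)\|/N(t)$ lie within
$C\delta$ of $1$. Letting $\delta\to0$ proves (iv). \hfill$\Box$

\section{Proof of Theorem \ref{T2}}\label{S6}

When the phase condition fails, a single pulse can reverse the parameter error
with an arbitrarily small loss.

\begin{lemma}\label{L7}
Suppose that \eqref{phase} fails, and let $0<\varepsilon<1$. There is a
continuous $\phi\geq0$, supported in $[0,1]$ and with $\|\phi\|_G^2\geq\frac12$,
for which the solution of \eqref{abs} with $X(0)=(0,1)$ satisfies
\[
\|X(1)+(0,1)\|\leq\varepsilon,\qquad
\max_{[0,1]}\|\eta\|^2\geq1-\varepsilon^2/2 .
\]
\end{lemma}

\begin{proof}
There are $\omega_j>0$ with $|\im G(i\omega_j)|/\re G(i\omega_j)\to\infty$. By
\eqref{spec} this ratio is at most $\omega_j/\lambda$, so $\omega_j\to\infty$.
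Also by \eqref{spec},
$\omega|\im G(i\omega)|\leq\nu([0,\omega])+\omega\re G(i\omega)$. Hence
\begin{equation}\label{ratio}
\frac{\nu([0,\omega_j])}{\omega_j\re G(i\omega_j)}\to\infty .
\end{equation}
Let $\psi(t)=\sin^2\pi t$ on $[0,1]$ and $\psi=0$ elsewhere. For
$\omega=\omega_j\geq1$, put $g(t)=\omega\dot\psi(\omega t)$ and $t_*=1/(2\omega)$.
Since $\re G(i\sigma)\leq(1+\omega^2/\sigma^2)\re G(i\omega)$ and
$|\F g(\sigma)|=|\sigma/\omega|\,|\F\psi(\sigma/\omega)|$, we have
\[
\int_\R\|p_g\|_V^2=\|g\|_G^2\leq\omega\re G(i\omega)\,\|\psi\|_{H^1(\R)}^2 .
\]
On the other hand, $g\geq0$ on $[0,t_*]$ and $\int_0^{t_*}g=1$, so
\[
\|p_g(t_*)\|^2=\int\Big(\int_0^{t_*}e^{-\mu(t_*-t)}g(t)dt\Big)^2d\nu
\geq e^{-1}\nu([0,\omega]).
\]
Let $f$ be the positive multiple of $g_{0,t_*}$ with $\|f\|_G^2=\frac12$. By
\eqref{norm}, $\|p_f(t_*)\|^2+2\int_0^{t_*}\|p_f\|_V^2=1$. The last two displays
and \eqref{ratio} allow us to fix $j$ so that
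$\|p_f(t_*)\|^2\geq1-\varepsilon^2/2$.

On $[0,t_*]$ define
\[
\eta=p_f,\qquad y=k*f,\qquad\theta(t)=\Big(2\int_t^{t_*}fy\Big)^{1/2},\qquad
\phi=f/\theta .
\]
The function $y$ is continuous and positive on $(0,t_*]$, and $f$ has a simple
zero at $t_*$ from the left. So $\phi$ extends continuously to $t_*$. The pair
$(\eta,\theta)$ solves \eqref{abs}, with $X(0)=(0,1)$ and $\theta(t_*)=0$.

Extend $\phi$ by $\phi(t)=\phi(2t_*-t)$ to $[0,2t_*]$, and then by zero. It is
continuous because $\phi(0)=0$. As $\phi\geq f\geq0$ and $k\geq0$, formula
\eqref{norm} gives $\|\phi\|_G^2\geq\frac12$. Now use \eqref{rec} with $T=2t_*$
and $X'=X$, at $t=0$ and at $t=t_*$. It gives
$\theta(1)=\theta(2t_*)=-\|\eta(t_*)\|^2$. Therefore
$\|X(1)+(0,1)\|^2\leq2+2\theta(1)\leq\varepsilon^2$.
\end{proof}

\noindent{\it Proof of Theorem \ref{T2}.}
Under (a), Lemma \ref{L6} gives (b), (c), \eqref{two} and the last assertion,
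and \eqref{two} implies (d).

Suppose that (a) fails. On each interval $[n,n+1]$, $n\geq0$, let $\phi$ be the
translate of the pulse of Lemma \ref{L7} with $\varepsilon=2^{-n-3}$. Since
$k\geq0$, we have $\|\phi_{t,t+2}\|_G^2\geq\frac12$ for all $t\geq0$. Let
$X(0)=(0,1)$. The maps $\Phi(t,s)$ are linear contractions, so induction gives
$\|X(n)-(-1)^n(0,1)\|\leq\frac14$. Hence $(-1)^n\theta(n)\geq\frac34$ and
$\max_{[n,n+1]}\|\eta\|\geq\frac12$ for every $n$. This solution violates (b),
(c) and (d). \hfill$\Box$

\section{Proof of Theorem \ref{T3}}\label{S7}

We first relate the reference $r$ to the feedforward signal $d$ of \eqref{servo}.

\begin{lemma}\label{L8}
Under \eqref{ref}, $d\in H^{-1/4}(0,\infty)$ if and only if $r\in L^2(0,\infty)$.
\end{lemma}

\begin{proof}
If $r\in L^2(0,\infty)$, Lemma \ref{A2} shows that the series for $d$ converges
in $L^2(0,\infty)$, which is contained in $H^{-1/4}(0,\infty)$.

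Conversely, let $d\in H^{-1/4}(0,\infty)$. Let $\dot p+Ap=Bd$ and $p(0)=0$, with
$A$ and $B$ as in \eqref{err}. By \eqref{resp}, $p$ is bounded in $\HH$ and lies
in $L^2(0,\infty;V)$. The function $\xi=v-p$ is bounded in $\HH$ and satisfies
\[
\xi_t=\xi_{xx},\qquad\xi_x(0,t)=-q\xi(0,t)-qp(0,t),\qquad\xi_x(1,t)=c_1p(1,t).
\]
That is, $\dot\xi+A_0\xi=F$, where $F\in L^2(0,\infty;V')$ and
$\langle A_0f,g\rangle=\int_0^1f_xg_x-qf(0)g(0)$. The operator $A_0$ is
self-adjoint and bounded below, with compact resolvent. Its kernel is trivial,
since an affine function with $f_x(1)=0$ and $f_x(0)=-qf(0)$ is zero.

Along an eigenfunction with eigenvalue $-\mu<0$, the component $a$ of $\xi$ is
bounded and satisfies $\dot a=\mu a+h$ with $h\in L^2(0,\infty)$. Hence
$a(t)=-\int_t^\infty e^{\mu(t-s)}h(s)ds$, which is in $L^2(0,\infty)$. On the
orthogonal complement of these finitely many eigenfunctions, the form is
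$V$-coercive and the usual energy estimate applies. So $\xi\in L^2(0,\infty;V)$,
and $r=p(0,\cdot)+\xi(0,\cdot)\in L^2(0,\infty)$.
\end{proof}

\noindent{\it Proof of Theorem \ref{T3}.}
Put $\eta=z-\hat z$ and, as in \cite{FD}, $\check z=\Pi\hat z$. Both $\Pi$ and its
adjoint are isomorphisms of $L^2(0,1)$ and of $H^1(0,1)$. Integration by parts
shows that the closed loop is equivalent to \eqref{err}, coupled with
\begin{equation}\label{target}
\left\{\begin{array}{l}
\check z_t=\check z_{xx}+q^2e^{qx}\eta(0,t),\quad \check z_x(0,t)=-q\eta(0,t),\\[1mm]
\check z_x(1,t)=-c_0\check z(1,t)+c_1\eta(1,t),
\end{array}\right.
\end{equation}
through $\phi=\sqrt{|b|}(d+\rho)$ and $\rho=-(q+c_0)\check z(1,\cdot)$. The energy
estimate for \eqref{target} is
\begin{equation}\label{entarget}
\sup_{[0,T]}\|\check z\|^2+\int_0^T\|\check z\|_V^2
\leq C\Big(\|\check z(\cdot,0)\|^2+\int_0^T\|\eta\|_V^2\Big),
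\end{equation}
with $C$ independent of $T$.

Consider the map
$\rho\mapsto\eta\mapsto\check z\mapsto-(q+c_0)\check z(1,\cdot)$ on $L^2(0,T)$.
By \eqref{lip}, \eqref{entarget} and the inequality
$f(1)^2\leq C\|f\|\|f\|_V$, its Lipschitz constant is at most
$CT^{1/4}\|X(0)\|$. It is thus a contraction for some $T$ depending only on
$\|X(0)\|$. Since $\|X(t)\|$ does not increase, repeating the argument gives a
unique global solution. By \eqref{en} and \eqref{entarget},
\begin{equation}\label{rho}
\|\rho\|_{L^2(0,\infty)}\leq C\big(\|\check z(\cdot,0)\|+\|X(0)\|\big).
\end{equation}

Let $r\notin L^2(0,\infty)$. By Lemma \ref{L8} and \eqref{rho},
$u_0=d+\rho\notin H^{-1/4}(0,\infty)$. Theorem \ref{T1}(ii) gives $\zeta\to1/b$.

Let $r\in L^2(0,\infty)$. By Lemma \ref{L8} and Theorem \ref{T1}(ii), there is
$X_0$ such that the solution of \eqref{err} with $\phi=\sqrt{|b|}\,d$ and
$X(0)=X_0$ has $\lim\theta=1$. Start the closed loop from $X(0)=\varepsilon X_0$
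and $\hat z(\cdot,0)=0$. Then $\|\rho\|_{L^2}=O(\varepsilon)$ by \eqref{rho}, and
\eqref{lip} gives $\lim\theta=\varepsilon+O(\varepsilon^2)$. This is nonzero for
small $\varepsilon>0$, so $\zeta$ does not tend to $1/b$. \hfill$\Box$

\section{Examples}\label{S8}

\begin{example}\label{E1}
Let $u_0(t)=(1+t)^a\sin(t^\beta)$, with $a\in\R$ and $\beta\geq1$. For $t\geq1$
put $\omega=t^{\beta-1}$. The function $(u_0)_{t,t+1}$ has $L^2$ norm $O(t^a)$.
Integration by parts shows that its $H^{-1}(\R)$ norm is $O(t^a/\omega)$. By
interpolation, $\|u_0\|_{(t,t+1)}=O(t^a\omega^{-1/4})$. For the reverse
inequality, test against $\chi(s-t)\sin(s^\beta)$, where $\chi\geq0$ is a fixed
smooth bump in $(0,1)$. This test function has $H^{1/4}$ norm $O(\omega^{1/4})$.
Thus
\[
\|u_0\|_{(t,t+1)}^2\asymp t^{2a-(\beta-1)/2}.
\]
By Theorem \ref{T1} and Lemma \ref{L6}(c), the coefficient is identified from all
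initial states if and only if $\beta\leq4a+3$. The convergence is uniformly
exponential if and only if $\beta\leq4a+1$.

Consider the borderline input $u_0=\sin(t^3)$. Integrate
$\int_0^te^{-\mu(t-s)+is^3}ds$ by parts once, and then integrate against $\nu$.
The remainder is controlled by
$\int6s(\mu^2+9s^4)^{-1}d\nu=2s^{-1}|\im G(3is^2)|=O((1+s)^{-2})$. With
\eqref{asy}, this gives
\[
(k*u_0)(t)=\im\big[G(3it^2)e^{it^3}\big]+O(t^{-2})
=\frac{\sin(t^3-\pi/4)}{\sqrt3\,t}+O(t^{-2}).
\]
Hence $\int_0^tu_0\,(k*u_0)=\frac{\log t}{2\sqrt6}+O(1)$. By Theorem
\ref{T1}(iv), for every $c_1>0$,
\[
\|\Phi(t,0)\|=t^{-|b|/(2\sqrt6)+o(1)} .
\]
\end{example}

\begin{example}\label{E2}
The Bessel function $J_0(t)=\frac1\pi\int_0^\pi\cos(t\sin s)ds$ and the function
$t^{-1}\sin t=\int_0^1\cos(ts)ds$ both satisfy \eqref{ref} and tend to zero. Only
the second is square integrable. By Theorem \ref{T3}, tracking $J_0$ always
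identifies $b$, while tracking $t^{-1}\sin t$ fails to do so for some initial
states.
\end{example}

\begin{example}\label{E3}
Let $\Omega\subset\R^n$ be a bounded Lipschitz domain, and let
$0\neq g\in L^2(\partial\Omega)$. Take $\HH=L^2(\Omega)$, $V=H^1(\Omega)$,
$\|f\|_V^2=\int_\Omega|\nabla f|^2+c_1\int_{\partial\Omega}f^2$ and
$\langle B,f\rangle=\int_{\partial\Omega}gf$. For real $s\geq1$,
\[
G(s)=\sup_{f\neq0}\frac{\langle B,f\rangle^2}{s\|f\|^2+\|f\|_V^2}\asymp s^{-1/2}.
\]
The upper bound follows from $\|f\|^2_{L^2(\partial\Omega)}\leq C\|f\|\|f\|_V$.
For the lower bound take
$f=h\exp(-\sqrt s\operatorname{dist}(\cdot,\partial\Omega))$, with $h$ Lipschitz
and $\int_{\partial\Omega}gh\neq0$. For a large fixed $L$ and all $\omega\geq1$,
the integral representation of $G$ now gives
\[
(L-1)\re G(i\omega)\geq LG(L\omega)-G(\omega)\geq c\,\omega^{-1/2},\qquad
|G(i\omega)|\leq\sqrt2\,G(\omega).
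\]
So \eqref{phase} holds, and $\|\cdot\|_G$ is again equivalent to the $H^{-1/4}$
norm.
\end{example}

\section{Conclusions}\label{S9}

The observer of Feng and Du estimates the state for every locally square
integrable input, and the $H^{-1/4}$ norm of the input decides whether it also
identifies the control coefficient. Among the systems \eqref{abs}, convergence
without an upper bound on the input is equivalent to the phase condition
\eqref{phase}. The results assume exact measurements and one unknown parameter
of known sign. We have not treated measurement noise, several parameters, or
operators that are not self-adjoint.

\section{Appendix}

\begin{lemma}\label{A1}
For system \eqref{err} with $\phi\in L^2_{\rm loc}$, each $\Phi(T,0)$ is
injective and has dense range.
\end{lemma}

\begin{proof}
By \eqref{rec}, density of the range follows from injectivity for the regressor
$\phi(T-\cdot)$. We prove injectivity by the standard device of exponential
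weights chosen in spectral gaps.

The eigenvalues of $A$ are $\beta_j^2$, $j\geq0$, where $\beta_j\tan\beta_j=c_1$
and $j\pi<\beta_j<(j+\frac12)\pi$. The normalized eigenfunctions $e_j$ are
multiples of $\cos\beta_jx$ and satisfy $e_j(1)^2\leq2$. Let
$\sigma=(n+\frac34)^2\pi^2$ with an integer $n\geq0$. Then
$|\beta_j^2-\sigma|\geq\max\{1,|\beta_j-\sqrt\sigma|^2\}$, and so
\[
\sum_j\frac{e_j(1)^2}{|\beta_j^2-\sigma|^2}
\leq\sum_j\frac{e_j(1)^2}{|\beta_j^2-\sigma|}
\leq K:=\frac4{\pi^2}\sum_{j\geq0}\frac1{(j+1/4)^2}.
\]

Suppose that a solution first vanishes at a time $T>0$. It then vanishes for all
$t\geq T$. Choose $0\leq t_0<t_1<T$ so that $a=\|\phi\|_{L^2(t_0,T)}$ satisfies
$Ka^2\leq\frac12$. Let $\chi$ be smooth and nondecreasing, equal to $0$ for
$t\leq t_0$ and to $1$ for $t\geq t_1$. Put $m(t)=\chi(t)e^{\sigma t}$. The
function $\xi=m\eta$ is supported in $[t_0,T]$ and satisfies
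\[
\dot\xi+(A-\sigma)\xi=B\phi m\theta+\dot\chi e^{\sigma t}\eta .
\]
Taking the Fourier transform in time and expanding in the $e_j$, we obtain
\[
\|my\|_{L^2}\leq Ka\|m\theta\|_{L^\infty}+Ce^{\sigma t_1},
\]
with $C$ independent of $n$. Since $\theta(t)=\int_t^T\phi y$ and $m$ is
nondecreasing, $\|m\theta\|_{L^\infty}\leq a\|my\|_{L^2}$. Hence
$\|m\theta\|_{L^\infty}\leq2aCe^{\sigma t_1}$. Letting $n\to\infty$ gives
$\theta=0$ on $[t_1,T]$. Then $S(T-t_1)\eta(t_1)=0$, so $X(t_1)=0$. This
contradicts the choice of $T$.
\end{proof}

\begin{lemma}\label{A2}
If $r\in L^2(0,\infty)$ satisfies \eqref{ref}, then
$\|r^{(j)}\|_{L^2(0,\infty)}\leq4^j(\|r\|_{L^2(0,\infty)}+4M_r)$ for all $j\geq0$.
\end{lemma}

\begin{proof}
Let $0<\varepsilon\leq1$ and $g=e^{-\varepsilon t}r$. Then
$|g^{(j)}(t)|\leq2^jM_re^{-\varepsilon t}$, so the sequence
$a_j=4^{-j}\|g^{(j)}\|_{L^2}$ is bounded. For $j\geq1$, integration by parts
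gives $a_j^2\leq4^{-j}M_r^2+a_{j-1}a_{j+1}$. Hence
$a_j\leq2^{-j}M_r+\frac12(a_{j-1}+a_{j+1})$. The sequence $a_j+4M_r2^{-j}$ is
therefore convex and bounded, and so it is nonincreasing. Thus
$a_j\leq a_0+4M_r$. Let $\varepsilon\to0$ and apply Fatou's lemma.
\end{proof}

\end{document}
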